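# Tight Bounds for Linkage Discovery With Unbounded Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f$ be a real-valued function on $\{0,1\}^n$ whose linkage graph has at most $m$ maximal hyperedges, each of order at most $k$. The number of function evaluations needed to discover this graph was known up to factors depending on $k$. We show that**

$$\mathcal O\left(m2^k+m\log n\cdot\max\left\{\frac{k}{\log (2m)},\;k-\log m\right\}\right)$$

**evaluations suffice for all $n$, $m$, and $k$, with an absolute constant and no assumption on the function values. We prove a matching lower bound for $2k\le m\le n$ and extend it to polynomially many hyperedges. Thus the factors $2^k$ and $\log n$, which are multiplied in earlier general bounds, belong to separate terms. Moreover, the factor $\log m$ saved at constant order is lost through a transition at $k=\log m$. The algorithm recovers $f$ itself, and it is also optimal for finding the Walsh coefficients.**

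***Index Terms*—Black box scenario, linkage discovery, linkage graph, query complexity, Walsh coefficients.**

## I. Introduction

### A. Linkage and Its Order

Many evolutionary algorithms work by learning which bits of a solution interact and then treating those bits together. This raises two tasks: locating the interacting groups, and examining the configurations of each group. A group of $k$ bits has $2^k$ configurations, so even a moderate order of interaction affects the cost. Bounds that treat $k$ as a constant do not show how the costs of the two tasks combine. This paper answers that question.

### B. The Black Box Problem

We use the setting of Choi, Jung, and Moon [1]. The set of bits on which $f:\{0,1\}^n\to\mathbb R$ depends is denoted by $\mathrm{supp}(f)$. The function is *$k$-bounded* if it is a sum of functions depending on at most $k$ bits each. A nonempty set $H\subseteq[n]$ is a *hyperedge* if every expression of $f$ as a sum has a term depending on all bits of $H$. The hyperedges form the *linkage graph* $G_f$. We write $m(f)$ for the number of inclusion-maximal hyperedges.

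For $1\le k\le n$ and $m\ge1$, let $\mathcal B(n,m,k)$ be the class of $k$-bounded functions with $m(f)\le m$. (In [1], equality is required.) An algorithm is given $n,m,k$ and obtains exact values of $f$ at adaptively chosen strings. Its decisions are measurable functions of the answers and its random choices. Its cost is the worst-case number of evaluations.

All logarithms have base two. Except in the review of earlier work, all implied constants are absolute.

### C. Contributions

Define

$$\lambda=\max\left\{\frac{k}{\log(2m)},\;k-\log m\right\},\qquad Q(n,m,k)=m2^k+m\lambda\log n.$$

*Theorem 1:* Let $1\le h\le k$ and $2k\le m\le 2\binom{n-k+h}{h}$. A randomized algorithm that finds $G_f$ with probability at least $2/3$ for every $f\in\mathcal B(n,m,k)$ needs $\Omega(2^{-h}Q(n,m,k))$ evaluations.

*Theorem 2:* For all $n,m,k$, there is a randomized algorithm that uses $\mathcal O(Q(n,m,k))$ evaluations and recovers any $f\in\mathcal B(n,m,k)$ exactly with probability at least $2/3$. In particular, it finds $G_f$.

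Repetition and a majority vote reduce the error to $\varepsilon$ at the cost of a factor $\mathcal O(\log(1/\varepsilon))$. Taking $h=1$ gives the following.

*Corollary 1:* For $2k\le m\le n$, linkage discovery takes $\Theta(Q(n,m,k))$ evaluations.

The bounds also match for any other fixed $h$, which allows polynomially many hyperedges.

For fixed $k$, we have $Q=\Theta(m+m\log n/\log(2m))$, an order already attained in [6]. For general $k$, the best earlier bound we know is $\mathcal O(m2^kk\log n)$, which follows from [8]. Since $\lambda\le k$, Theorem 2 improves it by a factor $\Omega(\min\{2^k,k\log n\})$. For example, when $m=n$ and $k=\log n$, the bound falls from $\mathcal O(n^2\log^2n)$ to the optimal $\Theta(n^2)$.

The second term of $Q$ has three forms.

| Order of interaction | $m\lambda\log n$ |
|---|---|
| $k\le\log m$ | $\Theta(mk\log n/\log m)$ |
| $k=\log m+t$, $0\le t\le\log m$ | $\Theta(m(1+t)\log n)$ |
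| $k\ge2\log m$ | $\Theta(mk\log n)$ |

These results concern the number of evaluations. The algorithm uses exhaustive search between evaluations, and we do not claim a polynomial running time.

### D. Organization

Section II reviews earlier bounds and the basic operations. Sections III and IV prove Theorems 1 and 2, with one proposition deferred to the Appendix. Section V treats Walsh coefficients, and Section VI lists the remaining questions.

## II. Previous Works

### A. Bounds for Linkage Discovery

For constant $k$, Kargupta and Park [2] used $\mathcal O(n^k)$ evaluations, and Heckendorn and Wright [3] gave a randomized algorithm that builds the hyperedges in increasing order. Choi, Jung, and Moon [1] analyzed this algorithm in the worst case, obtaining $\mathcal O(n^2\log n)$ for $m=\mathcal O(n)$. They also proved the lower bound $\Omega(m\log n/\log m)$.

Choi, Jung, and Kim [4] reduced the upper bound to $\mathcal O(m\log n)$. Following work of Choi and Kim [5] on graphs, Bshouty and Mazzawi [6] reached $\mathcal O(m\log n/\log m)$ nonadaptively for every constant $k$. Their proof loses factors of order $k!$ and more. For graphs, Choi [7] attained the optimal order in polynomial time.

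For growing $k$, bounds have been stated in terms of sparsity. Amrollahi *et al.* [8] recover a function with $s$ nonzero Walsh coefficients from $\mathcal O(sk\log n)$ evaluations. Erginbas *et al.* [9] obtain $\mathcal O(sk\log(n/k))$ for $s$ monomials whose coefficients do not cancel, and prove the counting bound $\Omega(sk\log(n/k)/\log s)$. These algorithms can be preferable for very sparse functions, but in $\mathcal B(n,m,k)$ either sparsity can be of order $m2^k$.

For a single Boolean function of $k$ bits, Bshouty and Costa [10] obtained the additive bound $\mathcal O(2^k\log(1/\varepsilon)+k\log n)$ for error $\varepsilon\le1/k$.

### B. Linkage Tests and Basic Operations

Write $f=\sum_Sa_Sx^S$, where $x^S=\prod_{i\in S}x_i$. Then $f$ is $d$-bounded exactly when this polynomial has degree at most $d$. Let $\partial_if$ be the value of $f$ with bit $i$ set to one minus its value with bit $i$ set to zero. Iterating over a set $T$ gives

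$$\partial_Tf=\sum_{S\supseteq T}a_Sx^{S\setminus T}.$$

Up to sign, this is the linkage test of [3]. One of its values costs $2^{|T|}$ evaluations.

To *clear* a set $S$ is to compute all $a_A$ with $A\subseteq S$ and subtract the corresponding terms from $f$. This takes the $2^{|S|}$ evaluations at the strings supported in $S$. Afterwards, a value of the remainder costs one evaluation of $f$.

*Lemma 1:* Let $f$ be $d$-bounded.

a) A nonempty set $T$ is a hyperedge if and only if $\partial_Tf\not\equiv0$. The maximal hyperedges of $\partial_Tf$ are the sets $S\setminus T$, where $S\supsetneq T$ is a maximal hyperedge of $f$.

b) If $f\not\equiv0$, then $f(x)\ne0$ with probability at least $2^{-d}$ for uniform $x$.

c) After $S$ is cleared, the maximal hyperedges are those of $f$ not contained in $S$.

*Proof:* If $\partial_Tf\not\equiv0$, some term of any additive expression has a nonzero $T$-derivative and hence depends on all of $T$. Otherwise, no term of the monomial expansion depends on all of $T$. So the maximal hyperedges are the maximal nonempty sets $S$ with $a_S\neq0$, and a) follows.

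For b), take a maximal $S$ with $a_S\ne0$. However the other bits are fixed, $x^S$ keeps its coefficient, so some assignment to $S$ gives a nonzero value. For c), if a monomial survives the clearing, so does every monomial containing it. □

We use two more standard operations.

*Bisection.* Suppose that $f(x)\ne f(y)$ and the bits are divided into $K$ classes. Evaluate a hybrid that agrees with $x$ on half the classes and with $y$ on the others, and keep a pair with different values. After $\mathcal O(\log (2K))$ evaluations, the pair differs only within one class. The set of bits where the pair differs never grows.

*Merging bits* (see [10], [11]). For $\pi:[n]\to[N]$, put $f^\pi(y)=f(y_{\pi(1)},\dots,y_{\pi(n)})$. We call $(\pi,F)$ a *model* of $f$ if $\pi$ is injective on $\mathrm{supp}(f)$ and $F=f^\pi$. In that case, $F$ is $f$ with its variables renamed. If $f$ is $d$-bounded, a uniform $\pi$ fails to be injective on the support with probability at most

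$$(d\,m(f))^2/(2N).\tag{1}$$

## III. Lower Bound for Linkage Discovery

As in [1], we apply Yao's principle [12] and consider deterministic algorithms on random inputs. The first lemma combines the counting argument of [1] with address functions, as used by Nisan and Szegedy [13]. The address keeps most subfunctions switched off, so each answer carries little information. Below, $[\cdot]$ applied to a condition denotes its indicator.

*Lemma 2:* If $n\ge(2mk)^2$, linkage discovery needs $\Omega(m\lambda\log n)$ evaluations.

*Proof:* Let $0\le a<k$ and $r=\lfloor n/(mk)\rfloor\ge\sqrt n$. Reserve a set $A$ of $a$ bits and $m(k-a)$ further disjoint groups of $r$ bits. Allot $k-a$ groups to each $i\in[m]$, and form $P_i$ by choosing one uniform bit from each of them. Fix addresses $\alpha_1,\dots,\alpha_m\in\{0,1\}^a$, using none more than $\lceil m/2^a\rceil$ times. Put

$$f(x)=\sum_{i=1}^m[x_A=\alpha_i]\,x^{P_i}.$$

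The maximal hyperedges are the sets $A\cup P_i$, so there are $r^{m(k-a)}$ equally likely linkage graphs. All values of $f$ lie in $\{0,\dots,\lceil m/2^a\rceil\}$. Success with $q$ evaluations therefore requires

$$(\lceil m/2^a\rceil+1)^q\ge\tfrac23\,r^{m(k-a)}.$$

Taking $a=0$ gives $q=\Omega(mk\log n/\log(2m))$. If $k>\log m$, taking $a=\lfloor\log m\rfloor$ gives $q=\Omega(m(k-\log m)\log n)$. □

For the term $m2^k$, counting coefficients is not enough, because the algorithm only has to output a graph. We hide a single missing hyperedge among subfunctions with Gaussian values.

*Lemma 3:* Under the hypotheses of Theorem 1, linkage discovery needs $\Omega(m2^{k-h})$ evaluations.

*Proof:* If $m=2$, then $k=1$ and the claim is trivial. Otherwise, put $b=\lceil m/2\rceil\ge2$ and $c=k-h$. Choose a set $C$ of $c$ bits and distinct $h$-subsets $P_1,\dots,P_b$ of its complement. For $w\in\mathbb R^{[b]\times\{0,1\}^C}$, define

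$$f_w(x)=\sum_{i,y}w_{i,y}\,[x_C=y]\,x^{P_i}.\tag{2}$$

The coefficient of $x^{C\cup P_i}$ is $2^{c/2}\langle u_i,w\rangle$, where the unit vector $u_i$ has entries $\pm2^{-c/2}$ in the positions $(i,y)$ and zeros elsewhere. Let $\gamma$ be the standard Gaussian distribution of $w$, and let $\gamma_i$ be the standard Gaussian distribution on $u_i^\perp$.

Under $\gamma_i$, almost surely $C\cup P_l$ is a hyperedge exactly when $l\ne i$. The $c$ sets $(C\setminus\{v\})\cup P_i$, $v\in C$, are also almost surely hyperedges, since their coefficients are linear forms not proportional to $\langle u_i,w\rangle$. Every monomial of $f_w$ lies in one of these hyperedges. Hence $m(f_w)\le b-1+c\le m$.

Consider a deterministic algorithm, stopped after $q$ evaluations on every input, that succeeds with probability at least $2/3$ under the average of the $\gamma_i$. Let $E_i$ be the event that its output contains $C\cup P_l$ exactly for $l\ne i$. These events are disjoint, and $\sum_i\gamma_i(E_i)\ge2b/3$.

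An evaluation at $x$ returns the inner product of $w$ with a vector supported on the positions with $y=x_C$. The span $V$ of the vectors used in a run is thus an orthogonal sum of spaces $V_y$, one for each $y$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put

$$\rho_i=\|\Pi_Vu_i\|^2,\qquad \eta_i=\langle\Pi_Vu_i,w\rangle.$$

Taking the trace of the projection onto each $V_y$ gives

$$\sum_i\rho_i=2^{-c}\sum_y\dim V_y\le q2^{-c}.\tag{3}$$

Fix a sequence of queried strings, and hence $V$. Whether the algorithm follows this sequence, and what it then outputs, depend only on $\Pi_Vw$. Under $\gamma$, the conditional distribution of $\langle u_i,w\rangle$ given the run is therefore normal with mean $\eta_i$ and variance $1-\rho_i$. Its unconditional second moment is one, so $\mathrm E_\gamma\eta_i^2=\mathrm E_\gamma\rho_i$.

For fixed $V$, the covariance of $\Pi_Vw$ under $\gamma_i$ is $I_V-(\Pi_Vu_i)(\Pi_Vu_i)^{\mathsf T}$. If $\rho_i\le1/2$, its density under $\gamma_i$ divided by its density under $\gamma$ is

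$$\frac1{\sqrt{1-\rho_i}}\exp\left(-\frac{\eta_i^2}{2(1-\rho_i)}\right)\ge1-\eta_i^2.$$

Integrate over the complement of $E_i$ and sum over the finitely many query sequences with $\rho_i\le1/2$. With Markov's inequality, this yields

$$1-\gamma_i(E_i)\ge1-\gamma(E_i)-\gamma(\rho_i>1/2)-\mathrm E_\gamma\eta_i^2\ge1-\gamma(E_i)-3\,\mathrm E_\gamma\rho_i.$$

Summing over $i$ and using (3), we get $2b/3\le1+3q2^{-c}$. Thus $q\ge b2^c/18$. □

We can now prove Theorem 1. If $n\ge(2mk)^2$, combine Lemmas 2 and 3. Otherwise, $\log n\le2\log(2mk)$. Then $k\log n/\log(2m)=\mathcal O(k^2)$, and $(k-\log m)\log n=\mathcal O(k^2)$ whenever $k>\log m$. Hence $Q=\mathcal O(m2^k)$, and Lemma 3 suffices. □

## IV. Upper Bound for Linkage Discovery

We first find a model of $f$ with $\mathcal O(m2^k)$ evaluations. We then identify the bits behind its variables with $\mathcal O(m\lambda\log n)$ evaluations. This division into two steps is taken from [10], [11]. The work lies in making both steps optimal.

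### A. Functions With Many Hyperedges

Put $M_d=2^{c_0d^5}$, where $c_0$ is a sufficiently large absolute integer.

*Proposition 1:* Let $d\ge1$ and let $\mu\ge M_d$ be an integer. There is a procedure BATCH that makes $\mathcal O(2^d\mu)$ evaluations of any $d$-bounded function $f$. If $m(f)\le\mu$, it outputs a model of $f$ with probability at least $0.9$.

*Proof:* See the Appendix. □

### B. Functions of Few Bits

When $m<M_k$, merging reduces the problem to the following case.

*Proposition 2:* If $n\le M_k^6$, any $f\in\mathcal B(n,m,k)$ can be recovered with $\mathcal O(m2^k)$ evaluations and probability at least $0.9$.

The algorithm clears the empty set and then works in rounds on the current remainder $g$. A round builds a chain

$$g_k=g,\qquad g_{j-1}=\partial_{v_j}g_j,\qquad T_j=\{v_{j+1},\dots,v_k\}.$$

The function $g_j=\partial_{T_j}g$ at *level* $j$ is $j$-bounded, and one of its values costs $2^{k-j}$ evaluations. By Lemma 1, $m(g_j)$ is nondecreasing in $j$.

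Finding $v_j$ by bisection with $g_j$ alone would be too expensive for small $j$. The following procedure switches to cheaper derivatives as the search narrows. When it goes wrong, it gives evidence that some derivative has enough hyperedges for BATCH.

**LOCATE at level $j\ge1$.** The input is a pair of strings with different values of $g_j$.

1. For $l=j,\dots,k-1$, color the bits independently and uniformly with $M_{l+1}^6$ colors. Bisect with $g_l$ to obtain a pair $x^{(l)},y^{(l)}$ differing only within one color. Continue from this pair, giving bit $v_{l+1}$ a common value in both strings so that their $g_{l+1}$-values differ. Such a value exists because $g_l=\partial_{v_{l+1}}g_{l+1}$.
2. Bisect with $g_k$ to obtain a pair $x^{(k)},y^{(k)}$ differing in a single bit $i$.
3. Find the least $l\ge j$ with $\partial_ig_l(x^{(l)})\ne0$. If $l=j$, return $i$ and $x^{(j)}$. Otherwise, raise an *alarm at level $l$*.

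An alarm at level $l$ is *false* if $m(g_l)<M_l$. The *penalty* of a call is $M_l$ if it raises a false alarm at level $l$, and zero otherwise.

*Lemma 4:* A call at level $j$ costs $\mathcal O(2^{k-j}j^5)$ evaluations. For any chain and input pair, its expected penalty is at most $1/(10j^2)$.

*Proof:* Since $\log n=\mathcal O(k^5)$, the cost is $\mathcal O(\sum_{l\ge j}2^{k-l}l^5)=\mathcal O(2^{k-j}j^5)$.

Suppose that an alarm is raised at level $l$. Then $i\in\mathrm{supp}(g_l)$. The strings $x^{(l-1)},y^{(l-1)}$ differ at $i$ and have different $g_{l-1}$-values, but flipping $i$ in the first does not change its value. So another bit of the same color lies in $\mathrm{supp}(g_{l-1})\subseteq\mathrm{supp}(g_l)$. The coloring with $M_l^6$ colors was therefore not injective on $\mathrm{supp}(g_l)$.

If $m(g_l)<M_l$, this support has at most $lM_l\le M_l^2$ elements, and the event has probability at most $M_l^{-2}$. The expected penalty is at most $\sum_{l>j}1/M_l\le1/(10j^2)$. □

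A round consists of a descent, followed by an ascent if an alarm occurs.

**Descent.** Start with $j=k$ and $z_k=0^n$. At level $j\ge1$, draw uniform strings $x$ until $g_j(x)\ne g_j(z_j)$, and call LOCATE on this pair. If it returns a bit and a string, name them $v_j$ and $z_{j-1}$ and go to level $j-1$. Note that $g_{j-1}(z_{j-1})\ne0$. All the draws share a budget of $20\cdot2^k$ evaluations. If the next draw would exceed it, or if $j=0$, clear $T_j$ and end the round.

**Ascent.** An alarm at level $l$ sets $\mu=M_l$ and starts the following *trial*.

1. Let $j=j(\mu)$ be the largest $j\le k$ with $M_j\le\mu$. Run BATCH on $g_j$ with parameters $j,\mu$. The trial fails unless it returns a pair $(\pi,F)$ with $F$ being $j$-bounded and $m(F)\le\mu$.
2. For each variable $c\in\mathrm{supp}(F)$, take two strings that differ only at $c$ and have different $F$-values. Lift them through $\pi$. The trial fails if the lifts have equal $g_j$-values. Otherwise, call LOCATE at level $j$ and rename $c$ by the bit returned, which lies in $\pi^{-1}(c)$.
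3. Compare the renamed function $\tilde g$ with $g_j$ at $2^j\mu$ uniform strings. Any disagreement is a failure. If there is none, *accept*: clear $T_j\cup S$ for every maximal hyperedge $S$ of $\tilde g$, and end the round.

After a failure, $\mu$ is doubled and a new trial starts. An alarm at level $l$ during a trial interrupts it and starts a new one with $\mu=M_l$; this is not counted as a failure. In both cases the parameter at least doubles, since all parameters are powers of two and $l>j(\mu)$.

*Lemma 5:* A descent costs $\mathcal O(2^k)$ evaluations. If $g$ is nonconstant, then with probability at least $3/4$ it raises an alarm or clears a maximal hyperedge.

*Proof:* The cost follows from the budget, Lemma 4, and the convergence of $\sum_j2^{-j}j^5$.

Consider the descent without a budget, stopped at an alarm or at the first constant $g_j$. In the latter case $g_j$ is a nonzero constant, so $T_j$ is a maximal hyperedge. For each visited level with nonconstant $g_j$, let

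$$p_j=\Pr_x[g_j(x)\ne g_j(z_j)]\ge2^{-j}.$$

The expected cost of the draws is $\mathrm E\sum_j2^{k-j}/p_j$. We bound the sum for every chain.

If $l<j$ are two such levels, then $g_l$ is a derivative of order $j-l$ of $g_j-g_j(z_j)$. Since $g_l(z_l)\ne0$,

$$1-p_l\le\Pr_x[g_l(x)\ne0]\le2^{j-l}p_j.\tag{4}$$

The levels with $p_j\ge1/2$ contribute at most $2^{k+1}$ to the sum. Among the other levels, the last one visited contributes at most $2^k$. For each remaining level $j$, let $l$ be the next level with $p_l<1/2$. Then (4) gives $2^{k-j}/p_j<2^{k-l+1}$, and these terms total at most $2^{k+1}$.

The sum is thus at most $5\cdot2^k$. By Markov's inequality, the draws fit within the budget with probability at least $3/4$. In that event the actual descent raises the same alarm, or reaches the same constant $g_j$ and clears $T_j$. □

*Lemma 6:* Suppose that $g$ is nonconstant, and let $X$ be the number of maximal hyperedges removed by a round. The expected cost of the round is $\mathcal O(2^k\,\mathrm EX)$.

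*Proof:* A trial with parameter $\mu$ calls LOCATE at most $j\mu$ times. Its cost is $\mathcal O(2^k\mu+2^{k-j}j^6\mu)=\mathcal O(2^k\mu)$.

If BATCH returns a model of $g_j$, the trial either raises an alarm or accepts with $\tilde g=g_j$. So a trial with $\mu\ge m(g_{j(\mu)})$ fails with probability at most $0.1$. LOCATE raises no alarm when called at level $k$, so the ascent ends almost surely. By Lemma 1 b), a trial accepts a wrong function with probability at most $\exp(-\mu)$.

Call a trial *justified* if $\mu\le2m(g_{j(\mu)})$. Let $Z$ be the sum of the parameters of all trials, and $Z_0$ the sum over the justified trials. If the round ends with a correct acceptance at level $j$, then $X=m(g_j)\ge1$. Every justified parameter is then at most $2X$, so $Z_0\le4X$. If it ends with a wrong acceptance at parameter $\mu$, then $Z_0\le2\mu$. Therefore

$$\mathrm EZ_0\le4\,\mathrm EX+\sum_{\mu\ge M_1}2\mu\exp(-\mu)\le4\,\mathrm EX+\tfrac14.$$

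An unjustified trial can arise in two ways.

- It follows a false alarm, and its parameter is the penalty of that alarm. By Lemma 4, the expected total penalty is at most $1$ in the descent and at most $0.1\mu$ in a trial with parameter $\mu$.
- It has parameter $2\mu$ and follows a failed trial with $\mu>m(g_{j(2\mu)})\ge m(g_{j(\mu)})$. The expected contribution from that earlier trial is at most $0.2\mu$.

Let $Z^{(R)}$ be the sum of the first $R$ parameters, which is bounded. These estimates give $\mathrm EZ^{(R)}\le \mathrm EZ_0+1+0.3\,\mathrm EZ^{(R)}$. Letting $R\to\infty$, we obtain $\mathrm EZ=\mathcal O(1+\mathrm EX)$.

The round thus has expected cost $\mathcal O(2^k(1+\mathrm EX))$. A wrong acceptance has total probability at most $1/4$, so Lemma 5 gives $\mathrm EX\ge\Pr[X\ge1]\ge1/2$. □

To prove Proposition 2, note that clearing any set subtracts only true terms of $f$ and creates no maximal hyperedge. The values of $X$ over all rounds therefore sum to at most $m$. By Lemma 6, applied conditionally on the earlier rounds, the expected cost until the remainder is zero is $\mathcal O(m2^k)$. Stop at ten times this bound and output the sum of the subtracted terms. Markov's inequality gives the success probability. □

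### C. Identifying the Bits

We need a weighted form of the coin-weighing theorem of Erdős and Rényi [14]. The argument is standard, and we include it for completeness.

*Lemma 7:* Given nonzero reals $w_1,\dots,w_b$, there are $\mathcal O(b/\log(2b))$ sets $I\subseteq[b]$ such that the sums $\sum_{i\in I}w_i\beta_i$ determine every $\beta\in\{0,1\}^b$.

*Proof:* Assume $b\ge2$, and choose $q$ sets uniformly. Let $\delta\in\{0,\pm1\}^b$ have $s\ge1$ nonzero entries. By the Erdős–Littlewood–Offord inequality [15], one set satisfies $\sum_{i\in I}w_i\delta_i=0$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$. Separating $s\le\sqrt b$ from $s>\sqrt b$, the probability that some $\delta$ gives zero on all sets is at most

$$(2b+1)^{\sqrt b}\,2^{-q}+3^b\,b^{-q/4}.$$

This is less than one for a suitable $q=\mathcal O(b/\log b)$. □

*Lemma 8:* Given a model $(\pi,F)$ of $f\in\mathcal B(n,m,k)$, one can recover $f$ deterministically with $\mathcal O(m\lambda\log n)$ evaluations.

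*Proof:* Label the bits by binary words of length $\lceil\log n\rceil$, and fix one digit position. For $c\in\mathrm{supp}(F)$, let $\beta_c$ be that digit of the unique support bit in $\pi^{-1}(c)$. It suffices to find all $\beta_c$ with $\mathcal O(m\lambda)$ evaluations.

Setting each bit of $\pi^{-1}(c)$ to its own digit feeds $\beta_c$ to the variable $c$. We can also feed it either constant, and we can make these choices separately for each $c$. In particular, any single $\beta_c$ can be found with one evaluation.

Partition $\mathrm{supp}(F)$ into at most $m$ *blocks* as follows. Repeatedly take a maximal hyperedge with the most uncovered variables, and make those variables a block. Every hyperedge contains at most $t$ variables from the blocks of size $t$, because all of them were uncovered when the first such block was chosen.

Suppose that $p\ge1$ blocks of size $t$ are still unresolved. Join two of them if some hyperedge meets both. The resulting graph has at most $m\binom t2$ edges. By Turán's theorem, it has an independent set of size at least

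$$\frac{p^2}{p+mt(t-1)}\ge\frac{p^2}{mt^2}.$$

Each block $P$ is a hyperedge, so $\partial_PF$ is nonzero on a fraction at least $2^{t-k}$ of all strings. Hence there is a string $z$ with $\partial_PF(z)\ne0$ for $b$ blocks of the independent set, where

$$b\ge\max\left\{1,\ \frac{2^{t-k}p^2}{mt^2}\right\}.\tag{5}$$

Fix the variables outside these $b$ blocks as in $z$. By independence, $F$ becomes a sum of functions $F_P$, one on each block. Since $\partial_PF_P=\partial_PF(z)\ne0$, each $F_P$ depends on all of its variables. Select one variable in every block, and fix the others so that $F_P$ depends on the selected one. What remains is a known affine function with $b$ nonzero weights, to which Lemma 7 applies. Doing this $t$ times resolves all $b$ blocks at a cost of

$$\mathcal O(t/\log(2b))\quad\text{per block}.\tag{6}$$

*Case 1: $k\le\frac12\log m$.* For each $t$, apply this step while $p\ge m^{0.9}$. By (5), $2b\ge m^{0.3}$, so the cost per block is $\mathcal O(k/\log m)$. At most $k^2m^{0.9}$ variables are left, and we resolve them singly. The total is $\mathcal O(mk/\log m)=\mathcal O(m\lambda)$.

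*Case 2: $k>\frac12\log m$.* Put $\kappa=\max\{0,k-\log m\}$. Here $\lambda\ge\max\{1/3,\kappa\}$. For each $t$, apply the step while $p\ge m/t^3$. By (5), $b\ge2^{t-\kappa}/t^8$. If $t\ge\max\{2\kappa,256\}$, then $\log b\ge t/4$, and (6) is $\mathcal O(1)$. For smaller $t$, (6) is $\mathcal O(1+\kappa)$. At most $\sum_t m/t^2=\mathcal O(m)$ variables are left to be resolved singly. The total is again $\mathcal O(m\lambda)$. □

We can now prove Theorem 2. If $m\ge M_k$, obtain a model from Proposition 1 with $d=k$ and $\mu=m$. Otherwise, choose a uniform $\pi:[n]\to[N]$ with $N=10(mk)^2\le M_k^6$, and apply Proposition 2 to $f^\pi$. By (1), either way we have a model with probability at least $0.85$ after $\mathcal O(m2^k)$ evaluations. Lemma 8 then recovers $f$. A run that would exceed these bounds is stopped. □

## V. Remarks on Finding Walsh Coefficients

Knowing the Walsh coefficients is equivalent to knowing $f$, so both theorems apply to that problem. In this case, Theorem 1 holds without the hypothesis $m\ge2k$.

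To see this, take (2) with $b=\lceil m/2\rceil$ and $w$ drawn from $\gamma$. Almost surely $m(f_w)=b$, and $f_w$ determines $w$. After fewer than $b2^{k-h}$ evaluations, the conditional distribution of $w$ is Gaussian on an affine space of positive dimension. Exact recovery then has probability zero. This replaces Lemma 3, and the rest of the proof is unchanged.

In particular, finding the Walsh coefficients takes $\Theta(Q(n,m,k))$ evaluations for all $1\le k\le n$ and $1\le m\le2(n-k+1)$.

## VI. Discussion and Future Work

The cost of linkage discovery is the sum of two terms. The first is the total size of the tables of the subfunctions, and in the range of Corollary 1 it must be paid even if only the graph is wanted. The second is the cost of locating their bits, and it changes form when a subfunction has enough bits to hold an address among $m$ subfunctions.

Two ranges remain open for the linkage graph: $m<2k$, and $m$ so large that $h$ in Theorem 1 must grow. Theorem 2 and Lemma 2 still apply there, but we have not shown that the full term $m2^k$ is necessary. It would also be useful to attain Theorem 2 in time polynomial in $n$, $m$, and $2^k$, and to allow noisy evaluations.

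## Appendix

We prove Proposition 1 using two published results. For a $t$-uniform hypergraph, a *colorful query* specifies disjoint vertex sets $V_1,\dots,V_t$ and asks whether some edge has one vertex in each.

*Theorem 3 (Dell, Lapinskas, and Meeks [16]):* Let $t\ge2$ and $0<\eta,\delta\le1/2$. The number of edges of a $t$-uniform hypergraph on $N$ vertices can be estimated within a factor $1\pm\eta$, with error probability at most $\delta$, by $\eta^{-2}\log(1/\delta)(t\log N)^{\mathcal O(t)}$ colorful queries.

The case $t=1$ reduces to $t=2$ by adding a common dummy vertex to all edges.

*Theorem 4 (Meka, Nguyen, and Vu [17, Th. 1.6]):* Let $P$ be a multilinear polynomial of degree $t$. Let $r\ge2$ be the largest number of pairwise disjoint degree-$t$ monomials with coefficients of absolute value at least one. For uniform $\xi\in\{\pm1\}^N$ and any interval $I$ of length one,

$$\Pr[P(\xi)\in I]=\mathcal O\left(t^{4/3}\sqrt{\log r}\;r^{-1/(4t+1)}\right).$$

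Passing from $\{0,1\}$ to $\{\pm1\}$ preserves the monomials of top degree, and a polynomial can be scaled without changing its zeros. Also, $\sqrt{\log r}=\mathcal O(\sqrt t\,r^{1/(30t)})$. So there is an absolute constant $B$ such that a polynomial $w$ of degree $t\ge1$ on $\{0,1\}^N$ with at least $r\ge2$ disjoint monomials of degree $t$ satisfies

$$\Pr_x[w(x)=0]\le Bt^2r^{-1/(6t)}.\tag{7}$$

**Conventions.** Put $N=\mu^3$. All functions below are $d$-bounded functions of $N$ variables. Let $L=(d\log\mu)^{c_1d}$, with $c_1$ a sufficiently large absolute constant. We choose $c_0$ after $c_1$ so that

$$L\le\mu^{1/(10^4d^3)}.\tag{8}$$

This is possible because $\ell=\log\mu\ge c_0d^5$ implies $d^4\le(\ell/c_0)^{4/5}$ and $\log(d\ell)=\mathcal O(\ell^{1/5})$.

A *zero test* evaluates a function at $\lceil10\cdot2^d\log\mu\rceil$ uniform strings. By Lemma 1 b), it errs with probability at most $\mu^{-10}$. We use Theorem 3 with $\delta=\mu^{-10}$. The next two lemmas assume that these tests and estimates are correct; their errors are counted at the end.

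Let $e(u)$ be one plus the number of hyperedges of $u$. A variable $v\in\mathrm{supp}(u)$ lies in exactly $e(\partial_vu)$ hyperedges. If $u$ is nonconstant and $j$-bounded, then $e(u)\le2^jm(u)$.

The search in part a) below, and the linkage test on groups of bits in part b), follow the approach of [4].

*Lemma 9:* Each of the following tasks can be done with the stated number of evaluations of $u$.

a) Recover $u$, without knowing $m(u)$, with $(m(u)+1)L$ evaluations.

b) Estimate $e(u)$ within a factor of two with $L$ evaluations.

c) Given $0<\theta<1$, either find a variable in at least $\theta e(u)$ hyperedges, or establish that every variable is in at most $2\theta e(u)$ hyperedges, with $L\theta^{-3}$ evaluations.

*Proof:* a) Start with $T=\emptyset$. While a zero test shows that $\partial_Tu-\partial_Tu(0^N)$ is nonzero, find a variable of $\partial_Tu$ by bisection and add it to $T$. The final $T$ is a maximal hyperedge, or is empty if $u$ is constant. Clear $T$, and repeat unless it was empty. Each repetition costs $\mathcal O(d4^d\log\mu)\le L$.

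b) Given disjoint $V_1,\dots,V_t$ and $I\subseteq[t]$, let $x^{[I]}$ be $x$ with the variables in $\bigcup_{l\in I}V_l$ set to zero. For $u=\sum_Sa_Sx^S$, inclusion–exclusion gives

$$\sum_{I\subseteq[t]}(-1)^{|I|}u(x^{[I]})=\sum_{S\text{ meeting every }V_l}a_Sx^S.$$

A zero test of this function answers a colorful query for the hyperedges of order $t$. Apply Theorem 3 for $t=1,\dots,d$.

c) For a set $W$ of variables, let $\phi(W)$ be the number of hyperedges meeting $W$, divided by $e(u)$. The method of b) also counts the hyperedges avoiding $W$, by deleting $W$ from each query. With $\eta=\theta/10$, it estimates $\phi(W)$ within an additive error $\theta/2$.

Starting from $[N]$, split sets into halves, and keep a set only if its estimate is at least $3\theta/2$. A kept set has $\phi(W)\ge\theta$, so at most $d/\theta$ sets are kept at each depth. A set with $\phi(W)\ge2\theta$ is never discarded. Return a surviving singleton if there is one. In all, $\mathcal O(d\theta^{-1}\log\mu)$ estimates are made. □

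Put $\theta_j=\mu^{-1/(100j^2)}$. The next lemma shows that, when no variable lies in many hyperedges, random evaluations determine the function up to a small correction.

*Lemma 10:* Let $u$ be $j$-bounded, where $1\le j\le d$. Suppose that $m(u)\ge\mu^{0.4}$ and that every variable lies in at most $2\theta_je(u)$ hyperedges. Except with probability $\mu^{-10}$, one can recover $u$ with $\mathcal O(2^jm(u))$ evaluations, without knowing $m(u)$.

*Proof:* Let $\mathcal C_\nu$ be the class of $j$-bounded functions with at most $\nu$ maximal hyperedges in which every variable lies in at most $2^{j+1}\theta_j\nu$ hyperedges. Start with $\nu=\lceil\mu^{0.4}\rceil$. Evaluate $u$ at $q=c_22^j\nu$ fresh uniform strings, where $c_2$ is a large absolute integer. If some $u'\in\mathcal C_\nu$ fits the answers, choose one and run Lemma 9 a) on $u-u'$ for at most $\nu$ evaluations. If that run finishes, $u$ is recovered. In every other case, double $\nu$ and repeat.

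The costs grow geometrically, so it suffices to prove success at the first $\nu\ge m(u)$. For this value, $u\in\mathcal C_\nu$, so $u'$ exists.

Let $r=\lceil\theta_j^{-1/2}\rceil$. Call a function *thin* if some assignment to at most $j^2r$ variables makes it constant. We claim that a $j$-bounded function $w$ that is not thin satisfies

$$\Pr_x[w(x)=0]\le Bj^2r^{-1/(6j)}\le\beta,\qquad\text{where }\beta=\mu^{-1/(2000j^3)}\le\tfrac1{16}.\tag{9}$$

Expose $x$ in stages. If the current restriction has $r$ disjoint monomials of top degree, apply (7). Otherwise, expose the at most $jr$ variables in a maximal disjoint family of such monomials, which lowers the degree. Since $w$ is not thin, no restriction reached within $j$ stages is constant, so the first alternative must occur. This proves the first inequality of (9). The second follows from (8) and $Bj^2\le L$.

Next, fix a list of $\nu$ nonempty sets of size at most $j$, with repetitions allowed. There are at most $N^{j\nu}$ lists. Consider the space spanned by the monomials contained in a listed set or in a maximal hyperedge of $u$. Its dimension is at most $2^{j+1}\nu\le q/2$. Let $W_s$ be its subspace vanishing on the first $s$ sampled strings.

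Whenever $W_s$ contains a function that is not thin, (9) shows that the next string lowers the dimension with conditional probability at least $1-\beta$. If $W_q$ still contains such a function, then so does every $W_s$, and at least $q/2$ steps failed to lower the dimension. The probability that this happens for some list is at most

$$N^{j\nu}2^q\beta^{q/2}\le N^{j\nu}\beta^{q/4}=\mu^{3j\nu-q/(8000j^3)}\le\mu^{-10}.$$

The last inequality holds for an absolute $c_2$ because $j^4=\mathcal O(2^j)$.

Outside this event, $u-u'$ is thin. Each of its maximal hyperedges meets the set of at most $j^2r$ fixed variables, since its monomial would otherwise survive the assignment. Each is also a hyperedge of $u$ or of $u'$. Thus

$$m(u-u')\le j^2r\cdot2^{j+2}\theta_j\nu\le L\theta_j^{1/2}\nu.$$

By (8), $(L\theta_j^{1/2}\nu+1)L\le\nu$, so the run of Lemma 9 a) finishes. □

*Proof of Proposition 1:* Choose a uniform $\pi:[n]\to[N]$ and put $g=f^\pi$. Assume $m(f)\le\mu$. By (1), $\pi$ is injective on $\mathrm{supp}(f)$ except with probability $d^2/(2\mu)$, and then $m(g)\le\mu$.

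While the estimate of $e(g)$ from Lemma 9 b) exceeds $2\sqrt\mu$, perform the following stage.

1. Set $T=\emptyset$, $u=g$, and $j=d$.
2. Apply Lemma 9 c) with $\theta_j$. If it returns a variable $v$, add $v$ to $T$, replace $u$ by $\partial_vu$, decrease $j$ by one, and repeat this step.
3. Recover $u$ by Lemma 10. In $g$, clear $T\cup S$ for every maximal hyperedge $S$ of $u$.

Throughout step 2,

$$e(u)\ge\sqrt\mu\,\prod_{j\ge1}\theta_j\ge\mu^{1/2-1/60}.$$

Hence $u$ stays nonconstant, $j$ stays positive, and $m(u)\ge2^{-d}e(u)\ge\mu^{0.4}$. The hypotheses of Lemma 10 therefore hold in step 3.

By (8), the estimate and step 2 together cost at most $(d+1)2^dL\mu^{0.03}\le\mu^{0.4}\le m(u)$ evaluations of $g$. A value of $u$ costs $2^{d-j}$ evaluations, so step 3 costs $\mathcal O(2^dm(u))$. By Lemma 1, the stage removes exactly $m(u)$ maximal hyperedges. All stages together thus cost $\mathcal O(2^d\mu)$.

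When the loop ends, $e(g)\le4\sqrt\mu$, and Lemma 9 a) recovers the remainder with at most $\mu$ evaluations. Adding back the cleared terms gives $f^\pi$.

Finally, stop any run that would exceed this bound of $\mathcal O(2^d\mu)$ evaluations. Its constant does not depend on $c_0$, so the bound is at most $\mu^2$ for large $c_0$. There are then $\mathcal O(\mu^2)$ zero tests, estimates, and applications of Lemma 10. Each errs with conditional probability at most $\mu^{-10}$ when the answers it relies on are correct. The total error probability is at most $d^2/(2\mu)+\mathcal O(\mu^{-8})<0.1$. □
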